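# Updating and Downdating a Cholesky Factorization with Errors Independent of the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set methods modify a Cholesky factorization whenever a constraint is added or dropped, and the known error bounds depend on the matrices met earlier. This paper removes that dependence. Consider any sequence of $m\times m$ positive-semidefinite matrices that differ by rank one, presented online with sufficiently accurate entries. A deterministic algorithm, using $O(m^2)$ amortized floating-point operations per matrix, either returns a factorization with relative error $\epsilon$ in every direction, or correctly reports that the matrix, scaled to unit diagonal, has an eigenvalue below $\epsilon$. The significands have $O(\log(m/\epsilon))$ bits, and overflow and underflow are excluded. Nothing is assumed about the size, conditioning, or number of the earlier matrices. A second algorithm, using $O(m^2\log m)$ amortized operations, returns a normwise backward stable factorization at every step, including the singular ones.

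**Key Words.** Cholesky factorization, downdating, rounding errors, active set methods, amortized complexity.

## 1. Introduction

Let $G_0=0,G_1,G_2,\ldots$ be symmetric, positive-semidefinite $m\times m$ matrices, $m\ge2$, with

$$\operatorname{rank}(G_t-G_{t-1})\le r_t, \tag{1}$$

where the $r_t$ are given positive integers. Each $G_t$ must be factored before its successor is revealed. The principal case is $G_t=G_{t-1}\pm v_tv_t^T$, called an update or a downdate according to the sign.

Such a sequence underlies Hager's dual algorithm for constrained optimization (Ref. 1, Section 8). Its projections, multiplier estimates, and Newton steps are all computed from a factorization of $\bar B\bar B^T$, where $\bar B$ gains or loses a column whenever the active set changes. Modifying the factorization takes $O(m^2)$ operations, but rounding errors caused by a column remain after that column has left. Factoring afresh removes these errors and takes $O(m^3)$ operations. We ask whether the cost of the first procedure can be combined with the accuracy of the second.

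Throughout, $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, or the size of a set; $\preceq$ is the semidefinite order; and logarithms have base 2. Define

$$\sigma(G)=\max\{\sigma:\ \sigma\operatorname{diag}(G)\preceq G\},$$

with $\sigma(G)=0$ if a diagonal entry vanishes. Thus $\sigma(G)$ is the least eigenvalue of $G$ after scaling to unit diagonal. With unit roundoff $\epsilon$, a fresh Cholesky factorization is guaranteed to finish when $\sigma(G)$ exceeds about $m^2\epsilon$. Entry $(i,j)$ of $LL^T-G$ is then at most about $m\epsilon\sqrt{G_{ii}G_{jj}}$ in magnitude; see Demmel (Ref. 2) and Higham (Ref. 3, Chapter 10).

We obtain at least this accuracy by modification. Whenever $\sigma(G_t)\ge\epsilon$, our algorithm returns a lower triangular $L_t$ with

$$(1-\epsilon)G_t\preceq L_tL_t^T\preceq(1+\epsilon)G_t. \tag{2}$$

In particular, the error in entry $(i,j)$ is at most $\epsilon\sqrt{(G_t)_{ii}(G_t)_{jj}}$. The first $T$ matrices require $O(m^2R)$ operations, where

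$$R=r_1+\cdots+r_T.$$

For rank-one changes, this is the order of the work needed just to write down the factors.

The model of computation is as follows. Given $0<\epsilon\le1/2$, let $\eta$ be the largest power of 2 not exceeding $\epsilon/(100m)$, and set

$$u=\eta^{c},$$

where $c$ is an absolute integer constant fixed in Theorem 2.1. We use binary floating-point arithmetic with unit roundoff at most $u$, without overflow or underflow. At time $t$, the algorithm receives $r_t$ and a symmetric floating-point matrix $\tilde G_t$ with

$$|(\tilde G_t-G_t)_{ij}|\le u\sqrt{(G_t)_{ii}(G_t)_{jj}}. \tag{3}$$

The vectors $v_t$ are not needed. If only these vectors are given, Section 7 shows how to produce $\tilde G_t$.

The difficulty is that one large rank-one term can change every diagonal entry by an arbitrary factor, hiding the rest of the matrix below the rounding level. Many such terms can be present together, and they can disappear in any order. We therefore keep a factorization for a principal submatrix of an earlier matrix in the sequence, and treat each new matrix in four steps.

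**Step 1. Witness Step.** Examine indices whose diagonal entries have remained large. A determinant either proves that $G_t$ is nearly singular or shows that we can afford to discard these indices.

**Step 2. Counting Step.** If too many other diagonal entries have grown sharply, conclude that $G_t$ is nearly singular.

**Step 3. Anchor Step.** Discard the few indices with very large diagonal entries, and bring the remaining submatrix up to date.

**Step 4. Completion Step.** Restore missing indices until the factorization is complete or near singularity is detected.

The classical modification formulas are collected by Gill, Golub, Murray, and Saunders in Ref. 4, and sparse versions are developed by Davis and Hager in Ref. 5. Rounding errors in one downdate are analyzed in Refs. 6 and 7. Stewart's analysis of a whole sequence (Ref. 8) gives a bound involving the length of the sequence and its largest matrix. Björck, Park, and Eldén (Ref. 9) improve the accuracy of downdating by returning to the data matrix. In Refs. 10 and 11, inverses are maintained with a word length governed by bounds on the norms of all the matrices in the sequence and their inverses. When columns are deleted in an order known beforehand, downdating can be avoided at a logarithmic overhead (Ref. 12). We know of no earlier method for arbitrary online sequences whose work is nearly quadratic and whose precision and error bound are independent of the past.

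Several ingredients are borrowed. The additive accumulation of backward errors, used in Appendix A, appears in Refs. 8, 10, and 11. Counting exchanges by means of a determinant is familiar from rank-revealing factorizations (Ref. 13), and Lemma 3.1 uses the parallel sum of Anderson and Duffin (Ref. 14). The new elements are the two singularity tests and the argument that bounds the number of discarded indices by $O(R)$.

The results concern complexity. The constant $c$ is large and has not been optimized, sparsity is not exploited, and no numerical experiments are reported.

## 2. Scaled Submatrix

At time $t$, the algorithm holds a time $s\le t$, called the anchor, a set $J\subset\{1,\ldots,m\}$, and a scale $d_i$, a power of 2, for each $i\in J$. Let $D$ be the diagonal matrix of these scales, and define

$$H=D^{-1}(G_s)_{JJ}D^{-1}+\eta^6I,\qquad M=H^{-1},\qquad K=r_{s+1}+\cdots+r_t. \tag{4}$$

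An index $i\in J$ is called

- *warm* at time $\tau$ if $(\tilde G_\tau)_{ii}\ge\eta^{-9}d_i^2$;
- *hot* at time $\tau$ if $(\tilde G_\tau)_{ii}\ge\eta^{-12}d_i^2$.

These comparisons involve no rounding. The algorithm ensures that no index in $J$ is hot at time $s$. Bounding the largest eigenvalue by the trace, we obtain

$$\eta^6I\preceq H\preceq\eta^{-13}I. \tag{5}$$

Within this range, conventional techniques suffice.

**Theorem 2.1.** There is an absolute integer $c\ge3$ for which the following holds with $u=\eta^c$. Let $H_0,H_1,\ldots$ be symmetric $m\times m$ matrices satisfying (5), where $H_0$ is a multiple of $I$ and all entries are available with error at most $u\eta^{-14}$. Suppose that $H_j-H_{j-1}$ lies within distance $u\eta^{-14}$ of a matrix of rank at most $K_j$, where $K_j\ge1$. Then, without knowing the $K_j$, one can successively compute lower triangular matrices $\hat L_j$ and symmetric matrices $\hat M_j$ with

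$$|\hat L_j\hat L_j^T-H_j|\le\eta^{50},\qquad|\hat M_j-H_j^{-1}|\le\eta^{50}, \tag{6}$$

using $O(m^2\sum_jK_j)$ operations and $O(m^2)$ storage.

The proof is deferred to Appendix A (Section 8).

We apply this theorem to the matrix $H$ of (4), extended by the identity outside $J$. Adding or removing an index is a change of rank at most 2. Moving the anchor from $s$ to $t$ is a change of rank at most $K$.

For $X\subset J$, the eigenvalues of $M_{XX}$ lie in $[\eta^{13},\eta^{-6}]$. By (6), those of $\hat M_{XX}$ approximate them with relative error at most $\eta^{37}$. Hence a Cholesky factorization of $\hat M_{XX}$ gives $\det M_{XX}$ within a factor 2 in $O(|X|^3)$ operations. In particular, each $M_{ii}$ is known within a factor 2.

## 3. Singularity Tests

Moving the anchor costs $O(Km^2)$ operations, so we cannot attempt it at every step of a long, nearly singular stretch. The next two lemmas establish near singularity while the anchor stays fixed. The first uses only diagonal entries.

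**Lemma 3.1.** Let $F_1,\ldots,F_N$ be positive-semidefinite matrices that agree, as linear maps, on a subspace $V$ of codimension at most $K$. If

$$\min_j\,(F_j)_{ii}\le\rho\,(F_N)_{ii}$$

for $K+1$ indices $i$, then $\sigma(F_N)\le N(K+1)\rho$.

**Proof.** We may assume that $F_N$ has a positive diagonal. Choose a nonzero $x\in V$ supported on the given indices. For $\gamma>0$, put

$$W=N\Big[\sum_{j=1}^N(F_j+\gamma I)^{-1}\Big]^{-1}.$$

The vector $y=(F_j+\gamma I)x$ does not depend on $j$. Hence $W^{-1}y=x$, and $x^TF_Nx\le x^Ty=x^TWx$. Moreover, $W\preceq N(F_j+\gamma I)$ for every $j$. Since $x$ has at most $K+1$ nonzero components, the Schwarz inequality gives

$$x^TF_Nx\le(K+1)\sum_iW_{ii}x_i^2\le N(K+1)\sum_i\big[\rho(F_N)_{ii}+\gamma\big]x_i^2.$$

Let $\gamma$ tend to zero. □

Let $U$ denote the set of indices in $J$ that are warm at every time $s+1,\ldots,t$.

**Corollary 3.1.** If more than $K$ indices in $J\setminus U$ are hot at time $t$, then $\sigma(G_t)<\epsilon$.

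**Proof.** By (1), the matrices $G_{s+1},\ldots,G_t$ agree on a subspace of codimension at most $K$. There are at most $K$ of them, and the hypothesis implies $K+1\le m$. Each index in question failed to be warm at one of these times. By (3), Lemma 3.1 applies with $\rho=2\eta^3$. Thus $\sigma(G_t)\le2m^2\eta^3<\epsilon$. □

Diagonal entries do not suffice for the indices in $U$, since these may already have been large at the anchor. For them we use the inverse.

**Lemma 3.2.** Let $X\subset J$ have $8k$ elements, where $k\ge K\ge1$. Suppose that

$$\det M_{XX}\ge\eta^{3|X|}/2 \tag{7}$$

and that fewer than $k$ indices in $X$ fail to be warm at time $t$. Then $\sigma(G_t)<\epsilon$.

**Proof.** Every eigenvalue of $M_{XX}$ is at most $\eta^{-6}$. If fewer than $2k$ of them were at least $\eta^7$, we would have

$$\det M_{XX}\le\eta^{-12k}\eta^{42k}<\eta^{24k}/2,$$

contrary to (7). Let $Y$ consist of the indices in $X$ that are warm at time $t$. By interlacing, $M_{YY}$ has more than $k$ eigenvalues that are at least $\eta^7$.

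For $y$ in the span of the corresponding eigenvectors, define

$$x=M_{JY}\,y,\qquad z=D^{-1}x,$$

and extend $z$ by zero outside $J$. Since $\operatorname{rank}(G_t-G_s)\le K\le k$, there is a nonzero $y$ in this span with $G_tz=G_sz$. We have $x_Y=M_{YY}y\ne0$, and

$$z^TG_tz=z^TG_sz\le x^THx=y^TM_{YY}y\le\eta^{-7}|x_Y|^2.$$

Since the indices in $Y$ are warm,

$$z^T\operatorname{diag}(G_t)z\ge\eta^{-9}|x_Y|^2/2.$$

Therefore $\sigma(G_t)\le2\eta^2<\epsilon$. □

A set satisfying (7) will be called a *witness*.

## 4. Subroutine MODIFY

Initially $s=0$, the set $J$ is empty, and no witness is stored. The following steps are executed when $\tilde G_t$ arrives. To *report* means to announce that $\sigma(G_t)<\epsilon$ and wait for the next matrix. Tests involving $M$ use computed values. After each change in $J$ or $s$, the matrices $\hat L$ and $\hat M$ are revised by Theorem 2.1.

**Step 1. Witness Step.** Update $K$ and $U$, and let $k$ be the least power of 2 with $k\ge K$. Forget a stored witness $X$ if $|X|\ne8k$ or $|X\setminus U|\ge k$. While no witness is stored and $|U|\ge8k$, choose $X\subset U$ with $8k$ elements and proceed as follows:

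- (a) if $\det M_{XX}\le\eta^{3|X|}$, remove $X$ from $J$ and $U$;
- (b) otherwise, store $X$ as the witness.

If a witness is now stored, report.

**Step 2. Counting Step.** If more than $K$ indices in $J\setminus U$ are hot at time $t$, report.

**Step 3. Anchor Step.** Remove from $J$ all indices that are hot at time $t$. Then set $s=t$.

**Step 4. Completion Step.** Repeat the following operations.

- (a) While some $i\in J$ has $M_{ii}\ge\eta^{-3}$, remove one such index.
- (b) If $J=\{1,\ldots,m\}$, return $L_t=D\hat L$ and wait for the next matrix.
- (c) Choose $i\notin J$. If $(\tilde G_t)_{ii}=0$, report. Otherwise, choose $d_i$ with $1\le(\tilde G_t)_{ii}/d_i^2<4$ and add $i$ to $J$. If now $M_{ii}>\eta^{-1}$, cancel this addition and report.

Whatever the outcomes of the tests involving $M$, no index in $J$ is ever hot at the anchor. Thus (5) always holds, and every tested quantity is computed within a factor 2.

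## 5. Total Work

Indices are discarded for opposite reasons. In Step 1(a), a part of the inverse is too small; in Step 4(a), it is too large. Both kinds of removal decrease the function

$$\Phi(H)=2\log\det(I+H)-\log\det H=\sum_\lambda\log(2+\lambda+\lambda^{-1}),$$

where the sum runs over the eigenvalues of $H$. This function is nonnegative and vanishes when $J$ is empty. Put $\ell=\log(1/\eta)$, so that $\ell\ge8$.

**Lemma 5.1.** Let $H$ and $H'$ satisfy (5), and let $M$ and $M'$ be their inverses.

- (a) If $H'$ results from $H$ by deleting the indices in $X$, then $\Phi(H')\le\Phi(H)-|\log\det M_{XX}|$.
- (b) If $H'$ results from $H$ by adding an index $i$, then $\Phi(H')\le\Phi(H)+2\log(1+H'_{ii})+\log M'_{ii}$.
- (c) If $H$ and $H'$ have the same order and $\operatorname{rank}(H'-H)\le K$, then $\Phi(H')\le\Phi(H)+57K\ell$.

**Proof.** For (a), let $N=(I+H)^{-1}$. Jacobi's identity for complementary minors gives

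$$\Phi(H')-\Phi(H)=2\log\det N_{XX}-\log\det M_{XX}.$$

Since $N\preceq I$ and $N\preceq M$, we have $\det N_{XX}\le\min\{1,\det M_{XX}\}$, which proves (a).

For (b), Schur complements give $\det(I+H')/\det(I+H)\le1+H'_{ii}$ and $\det H/\det H'=M'_{ii}$.

For (c), each of $H^{-1}H'$ and $(I+H)^{-1}(I+H')$ has at most $K$ eigenvalues different from 1. By (5), these lie in $[\eta^{19},\eta^{-19}]$. □

We can now prove the main result.

**Theorem 5.1.** Suppose that $G_0=0,G_1,\ldots$ are positive semidefinite, that (1) and (3) hold, and that the arithmetic is as specified in Section 1. At each time $t$, Subroutine MODIFY either returns a nonsingular lower triangular $L_t$ satisfying (2), or correctly reports that $\sigma(G_t)<\epsilon$. The first $T$ matrices require $O(m^2R)$ operations, where $R=r_1+\cdots+r_T$, and the storage is $O(m^2)$ numbers. The implied constants are absolute.

**Proof.** We first verify the reports. While a witness is stored, $J$, $D$, and $s$ do not change, so (7) remains true. Hence a report in Step 1 is justified by Lemma 3.2. A report in Step 2 is justified by Corollary 3.1. If $(\tilde G_t)_{ii}=0$ in Step 4(c), then $(G_t)_{ii}=0$ by (3). If an addition is canceled, the enlarged matrix $H$ satisfies

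$$2\eta>1/M_{ii}=\min\{x^THx:\ x_i=1\}\ge\sigma(G_t)(G_t)_{ii}/d_i^2\ge\sigma(G_t)/2.$$

Thus $\sigma(G_t)<4\eta<\epsilon$.

Next we verify (2). When Step 4(a) finishes, the trace of $M$ is at most $2m\eta^{-3}$. Consequently,

$$D^{-1}(G_t)_{JJ}D^{-1}=H-\eta^6I\succeq\frac{\eta^3}{4m}I. \tag{8}$$

If $J$ contains every index, then $\hat L\hat L^T$ differs from the left side of (8) by at most $2\eta^6$ in norm. Since $8m\eta^3\le\epsilon$, relation (2) follows.

It remains to count the operations. Fix any moment during the processing of the first $T$ matrices. Up to that moment, let

- $a$ be the number of additions that were not canceled;
- $e$ be the number of indices removed in Steps 1(a) and 4(a);
- $f$ be the number of indices removed in Step 3.

When Step 3 is reached, $|U|<8k<16K$, and at most $K$ hot indices lie outside $U$. The values of $K$ at successive anchor moves sum to at most $R$. Hence $f\le17R$.

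Immediately before any addition, (8) gives $|J|\le\operatorname{rank}G_t\le R$. Thus $|J|\le R+1\le2R$ at all times, and

$$a\le e+19R. \tag{9}$$

By Lemma 5.1(a), Steps 1(a) and 4(a) decrease $\Phi$ by at least $3\ell-1$ per removed index, and the removals in Step 3 do not increase it. An addition that is not canceled has $H'_{ii}\le5$ and $M'_{ii}\le2/\eta$. By Lemma 5.1(b), it increases $\Phi$ by at most

$$2\log6+\ell+1\le2\ell-1.$$

A canceled addition has no net effect. By Lemma 5.1(c), the anchor moves together increase $\Phi$ by at most $57R\ell$. Combining these bounds with (9), we obtain

$$0\le(2\ell-1)a-(3\ell-1)e+57R\ell\le-\ell e+95R\ell.$$

Hence $e\le95R$ and $a\le114R$. In particular, Step 4 terminates. Since at most one addition is canceled for each $t$, Theorem 2.1 shows that all revisions of $\hat L$ and $\hat M$ cost $O(m^2R)$.

Finally, consider the determinants in Step 1. Each costs $O(k^3)$, where $8k\le m$. A test ending in (a) removes $8k$ indices, so these tests cost $O(m^2e)$ in total.

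For tests ending in (b), fix the anchor and the value of $k$. A witness is replaced only after at least $k$ of its members have left $U$, and $U$ can only shrink while the anchor is fixed. There are therefore at most $1+m/k$ such tests, and they cost $O(mk^2)=O(m^2k)$. For a fixed anchor, the distinct values of $k$ sum to less than four times the last value of $K$. Summing over the anchors gives $O(m^2R)$.

The remaining work is $O(m^2)$ per matrix and per change in $J$. Only $\tilde G_s$, $\tilde G_t$, and a bounded number of other matrices are stored. □

In this input model, a single step can be as hard as a fresh factorization. Let $G$ be any positive-semidefinite matrix with entries bounded by 1, and let $\mathbf 1$ be the vector of ones. Take $G_1=G+u^{-1}\mathbf 1\mathbf 1^T$ and $G_2=G$, with $r_1=m$ and $r_2=1$. Condition (3) permits $\tilde G_1=u^{-1}\mathbf 1\mathbf 1^T$. At time 2, the algorithm must then factor a matrix about which it has learned nothing. This is why Theorem 5.1 bounds the total work.

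## 6. Nearly Singular Matrices

Like a fresh Cholesky factorization, Subroutine MODIFY may return no factor when $\sigma(G_t)$ is tiny. For an additional logarithmic factor in the work, a normwise accurate factorization is available at every step.

**Theorem 6.1.** Under the hypotheses of Theorem 5.1, a deterministic algorithm returns, for every $t$, a lower triangular $L_t$ with

$$|L_tL_t^T-G_t|\le\epsilon|G_t|. \tag{10}$$

The first $T$ matrices require $O(m^2R\log m)$ operations, and the storage is $O(m^3)$ numbers.

**Proof.** If $G_t=0$, return zero and put $e_t=-\infty$. Otherwise, define the *class* $e_t$ to be the integer $e$ with

$$\eta^{-2e}\le\max_i\,(\tilde G_t)_{ii}<\eta^{-2e-2}.$$

The matrix $H_t=\eta^{2e}G_t+\eta I$ satisfies (5). If $\hat L$ factors it with the accuracy (6), then $L_t=\eta^{-e}\hat L$ satisfies (10).

For each class met during the last $m$ steps, we store its latest matrix and factorization. There are up to two starting points from which Theorem 2.1 can produce $\hat L$: the stored matrix of class $e_t$, and $\eta I$. Run the expansion phase of Appendix A on both differences in alternation, and continue with the one that finishes first.

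Put $R_t=r_1+\cdots+r_t$. For $G_t\ne0$, let $\rho_t$ be the least of the following numbers:

- $m$;
- $R_t-R_\tau$, where $\tau<t$ and $e_\tau=e_t$;
- $|R_t-R_\tau|$, where $0\le\tau\le T$ and $e_\tau\le e_t-c$.

In the third case, $|\eta^{2e_t}G_\tau|\le2m\eta^{2c-2}\le u$. Hence $H_t-\eta I$ lies within distance $u$ of $\eta^{2e_t}(G_t-G_\tau)$, whose rank is at most $|R_t-R_\tau|$. This holds for future times $\tau$ as well, and the expansion phase does not need to know the rank. Thus the total work is $O(m^2(T+\sum_t\rho_t))$. Taking $\tau=0$ shows that $\rho_t\le R$.

Let $h\le\min\{m,R\}$ be a power of 2. Suppose that $t\ne\tau$, that $\rho_t,\rho_\tau\ge h$, and that $|R_t-R_\tau|<h$. By the definition of $\rho$, the classes $e_t$ and $e_\tau$ are distinct and differ by less than $c$. Therefore any $h$ consecutive integers contain at most $c$ values $R_t$ with $\rho_t\ge h$. It follows that at most $2cR/h$ times have $\rho_t\ge h$.

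Each $\rho_t$ is at most the sum of the powers $h=1,2,4,\ldots$ that do not exceed it. Hence

$$\sum_t\rho_t\le2cR(1+\log m).\qquad\square$$

If $G_t=BB^T$, where $B$ has at least $m$ columns, then (10) also yields a backward error in $B$. Write $B=G_t^{1/2}Q$ with $QQ^T=I$, and put $B'=(L_tL_t^T)^{1/2}Q$. Then $L_tL_t^T=B'B'^T$, and the standard inequality $|X^{1/2}-Y^{1/2}|\le|X-Y|^{1/2}$ for semidefinite matrices gives $|B'-B|\le\sqrt\epsilon\,|B|$. Taking $\epsilon$ to be the square of the desired accuracy therefore gives the normwise bound of a fresh orthogonal factorization.

## 7. Linear Algebra for Constrained Optimization

We first describe two other forms of input, and then return to the computations of Ref. 1.

**(a) Updates and Downdates.** By a dictionary operation, we mean a search, insertion, or deletion in an ordered table with integer keys. With a balanced tree, each takes a logarithmic number of key comparisons.

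**Corollary 7.1.** Suppose that $G_0=0$ and $G_t=G_{t-1}\pm v_tv_t^T$, that every $G_t$ is positive semidefinite, and that the components of the $v_t$ have significands of at most $\log(1/\epsilon)$ bits. If only the signs and the vectors are supplied, the accuracy and operation bounds of Theorems 5.1 and 6.1 remain valid with $R=T$. In addition, $O(m^2T)$ dictionary operations and storage for the dictionaries are required.

The proof, an exact accumulation of the entries, is given in Appendix B (Section 9). A downdate need not reverse an earlier update.

**(b) General Matrices.****Corollary 7.2.** Let $B_0=0,B_1,\ldots$ be $m\times n$ matrices, $n\ge m$, with $\operatorname{rank}(B_t-B_{t-1})\le r_t$. Define $\eta$ with $n$ in place of $m$. Suppose that the entries of $B_t$ are supplied with relative error at most $u/(10n)$, and use arithmetic with that unit roundoff. Then the output guarantee of Theorem 5.1 can be achieved for $G_t=B_tB_t^T$ in $O(mnR)$ operations.

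**Proof.** The preceding proofs remain valid for this smaller $\eta$, and (1) holds with $2r_t$ in place of $r_t$. We store $B_s$ and $B_t$. Any entry of $G_s$ or $G_t$ is then available, with the accuracy (3), in $O(n)$ operations.

The tests for warm and hot indices need only the diagonal. Adding or removing $i$ changes the extended matrix $H$ only in row and column $i$, so one row gives an expansion of the form (12) below. The periodic refactorizations of Appendix A now cost $O(m^2n)$ each.

For an anchor move, let $F$ and $F'$ consist of the rows in $J$ of $B_s$ and $B_t$, scaled by $D^{-1}$. Their norms are at most $\eta^{-7}$, since no index is hot at either time. Apply the expansion phase of Appendix A to $F'-F$, obtaining $O(K)$ terms $q_jw_j^T$. The change in $H$ is the symmetric part of $(F'-F)(F'+F)^T$. Thus the pairs $q_j$, $(F'+F)w_j$ give (12) in $O(mnK)$ operations. □

**(c) Projections and Multiplier Estimates.** Let $\bar B$ consist of the free columns of an $m\times n$ constraint matrix, as in Ref. 1, and let $G=\bar B\bar B^T$. Corollary 7.1 applies as columns enter and leave. Alternatively, Corollary 7.2 applies after the active columns are replaced by zeros.

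Here $\sigma(G)$ is the square of the least singular value of $\bar B$ after its rows are normalized. Whenever this quantity is at least $\epsilon$, relation (2) gives

$$|\bar B^T(LL^T)^{-1}\bar B-\bar B^TG^{-1}\bar B|\le\epsilon/(1-\epsilon).$$

Thus the projection defined by $L$, and the residual of the associated least-squares multiplier, are accurate regardless of the earlier active sets. If $\bar B$ is square, the same inequality shows that $\bar B^T(LL^T)^{-1}b$ solves $\bar Bx=b$ with relative error at most $2\epsilon$.

**(d) Preconditioner.** Partition $\bar B$ into the rows $\bar A$ of the rigid constraints and the rows $\bar C$ of the penalized constraints. For a fixed penalty $p>0$, the preconditioner of Ref. 1 requires a factorization of

$$S=p^{-1}I+\bar C\big[I-\bar A^T(\bar A\bar A^T)^{-1}\bar A\big]\bar C^T.$$

This is the Schur complement of the leading block in

$$G^{(p)}=\bar B\bar B^T+\operatorname{diag}(0,p^{-1}I),$$

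and $G^{(p)}$ changes by rank one with the active set. Since $\sigma\le1$, adding a nonnegative diagonal matrix cannot decrease $\sigma$. Moreover, Schur complements preserve the semidefinite order. Consequently, if Theorem 5.1 is applied to $G^{(p)}$, the trailing block $L_{22}$ of the factor satisfies

$$(1-\epsilon)S\preceq L_{22}L_{22}^T\preceq(1+\epsilon)S$$

whenever $\sigma(\bar B\bar B^T)\ge\epsilon$. Neither the precision nor the work bound depends on $p$.

## 8. Appendix A: Proof of Theorem 2.1

Here $\kappa$ denotes a factor $\eta^{-a}$, where $a$ is an absolute constant that may change from line to line but does not depend on $c$. Such a factor absorbs fixed powers of $m$. Put $\zeta=u^{1/3}$. Each transition from $H$ to $H'$ has two phases.

**Expansion.** Let $\Delta$ be a floating-point $m\times n$ matrix, with $m\le n\le1/\eta$ and $|\Delta|\le\kappa$, that lies within distance $\kappa u$ of a matrix of rank at most $K$. Apply Householder triangularization with column pivoting, recomputing the column norms at each step. Stop when all remaining columns have computed norm at most $\zeta$.

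By the standard error analysis (Ref. 3, Chapter 19), the computed partial factorization is exact for a matrix $\Delta+E$ with $|E|\le\kappa u$. Each pivot has magnitude at least $\zeta/2$. The product of the first $j$ pivot magnitudes is the volume spanned by $j$ columns of $\Delta+E$. It is therefore at most the product of the $j$ largest singular values. If $2K$ steps were performed, we would have

$$(\zeta/2)^{2K}\le\kappa^K(\kappa u)^K,$$

which is false for large $c$.

The process therefore stops after at most $\min\{2K,m\}$ steps, at a cost of $O(mnK)$. Forming the corresponding columns of the orthogonal factor gives vectors of norm at most $\kappa$ with

$$\Big|\Delta-\sum_jq_jw_j^T\Big|\le\kappa\zeta. \tag{11}$$

Take $\Delta$ to be the computed difference $H'-H$. Symmetrizing (11), we obtain

$$\Big|H'-H-\sum_j(x_jx_j^T-y_jy_j^T)\Big|\le\kappa\zeta,\qquad x_j=\frac{q_j+w_j}2,\quad y_j=\frac{q_j-w_j}2. \tag{12}$$

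**Modification.** Perform all the updates in (12), and then all the downdates. During the updates, the exact intermediate matrices dominate $H$. During the downdates, they dominate $H'-\kappa\zeta I$. For large $c$, their eigenvalues therefore lie in $[\eta^6/2,\kappa]$.

For a modification $\theta vv^T$ with $\theta=\pm1$, the inverse is revised by the Sherman–Morrison formula,

$$M'=\hat M-\theta\,\frac{(\hat Mv)(\hat Mv)^T}{1+\theta v^T\hat Mv}. \tag{13}$$

For the factor, we follow Ref. 4. Solve $\hat Lz=v$, and put $t_j=1+\theta\sum_{i\le j}z_i^2$, with $t_0=1$. If $l_j$ is column $j$ of $\hat L$, the new columns are

$$l_j'=\sqrt{t_j/t_{j-1}}\;l_j+\frac{\theta z_j}{\sqrt{t_jt_{j-1}}}\sum_{i>j}z_il_i. \tag{14}$$

Formula (14) multiplies $\hat L$ by the Cholesky factor of $I+\theta zz^T$. With running sums, (13) and (14) take $O(m^2)$ operations.

Define the *discrepancy* to be the larger of the distances from $\hat L\hat L^T$ and $\hat M^{-1}$ to the exact intermediate matrix. Assume inductively that it is at most $\eta^7$. In exact arithmetic, (13) and (14) add precisely $\theta vv^T$ to $\hat M^{-1}$ and $\hat L\hat L^T$, so the discrepancy would not change.

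The denominator in (13) and the number $t_m$ are each an eigenvalue of a product $A^{-1}A'$, where $A$ and $A'$ are symmetric with spectra in $[1/\kappa,\kappa]$. Each $t_j$ lies between 1 and $t_m$. Hence all denominators and radicands in (13) and (14) lie in $[1/\kappa,\kappa]$.

Forward substitution is backward stable, and the condition number of $\hat L$ is at most $\kappa$. Thus $z$ is computed with error at most $\kappa u$. The rest of the computation consists of a bounded number of layers of sums, products, quotients, and square roots, with at most $m+1$ terms per sum and all quantities bounded by $\kappa$. The computed results therefore differ from the exact values of (13) and (14) by at most $\kappa u$. Since the exact results and their inverses have norm at most $\kappa$, the discrepancy grows by at most $\kappa u$ in one modification. At the end of the transition, (12) contributes at most $\kappa\zeta$ more.

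**Periodic refactorization.** After each transition, increase a counter by one plus the number of terms in (12). When the counter is at least $m$, recompute $\hat L$ and $\hat M$ from the available entries, and reset the counter. This costs $O(m^3)$, which is $O(m^2)$ per unit counted, and reduces the discrepancy to at most $\kappa u$.

Only $O(m)$ modifications and transitions occur between resets. Thus the discrepancy never exceeds $\kappa\zeta$. Choose $c$ so large that this bound is at most $\eta^{63}$. The induction is then complete, and

$$|\hat M-H^{-1}|\le|\hat M|\,|H^{-1}|\,|\hat M^{-1}-H|\le2\eta^{51}\le\eta^{50}.$$

This proves (6). □

## 9. Appendix B: Proof of Corollary 7.1

We use a sparse signed-digit accumulator, a known device for exact summation (see Ref. 15). Let $\beta=1/u$, and use arithmetic with unit roundoff at most $u/100$. Each entry $x$ of $G_t$ is represented exactly as

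$$x=\sum_jx_j\beta^j,\qquad x_j\in\mathbb Z,\qquad|x_j|\le3\beta/4.$$

The nonzero digits are kept in a dictionary ordered by $j$.

A product of two components of $v_t$ is computed exactly and splits into two digits of magnitude less than $\beta$. Add these one at a time. Whenever a digit exceeds $3\beta/4$ in magnitude, subtract the nearest multiple of $\beta$ and carry the quotient, whose magnitude is at most 2. All these operations are exact.

Adding a product increases $\sum_j|x_j|/\beta$ by at most 2, while each carry decreases it by at least $1/4-2/\beta\ge1/8$. Hence $T$ additions cause $O(T)$ carries.

If $x_j$ is the leading nonzero digit, the lower digits contribute at most $(4/5)\beta^j$ in total magnitude. Thus $|x|\ge\beta^j/5$, and the magnitudes of all the terms sum to at most $9|x|$. Retaining only positions $j$, $j-1$, and $j-2$ gives a relative error of at most $4\beta^{-2}$. Adding these three terms in floating-point arithmetic leaves the total relative error below $u$.

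Since $|(G_t)_{ik}|\le\sqrt{(G_t)_{ii}(G_t)_{kk}}$, the resulting matrix satisfies (3). □
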